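# Detecting Errors and Estimating Accuracy without Learning the Labels: A Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier is often judged on test inputs that have no labels. One wants to know which inputs it gets wrong (*error detection*) and how many (*unsupervised accuracy estimation*). Self-training ensembles approach both tasks with check models that need only disagree with the classifier's mistakes, without correcting them. It has been unclear when such check models can be found, and whether finding them is easier than learning the labels. We answer both questions for every hypothesis class and every pre-trained model, given held-out labels from the training distribution. Under a shift with density ratio at most $B$, each task is solvable if and only if one number $d$, the Natarajan dimension anchored at the model, is finite. With $n$ labels, the minimax detection error is $Bd/n$ up to a factor $(\log^*(n/d))^2$, and the minimax error of accuracy estimation is the same up to a further factor $\ln d$. The upper bound is attained by an iterated ensemble of two check models. In particular, some classes that cannot be learned at all allow the errors of every model to be found at rate nearly $1/n$. We also show that a single self-trained check model loses only a logarithm and tolerates label noise and incomplete overlap.

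## 1 Introduction

After deployment, a model meets data whose distribution differs from that of its training set, and labels for these data are scarce. Its owner needs an estimate of its accuracy there and a list of the inputs it mis-classifies. Both are available to anyone who can predict the test labels. The two tasks are interesting in their own right only if they can be solved with less.

Chen, Liu, Avci, Wu, Liang and Jha [8] argued that they can. A check model exposes a mistake by predicting any other label, whether or not that label is right. Their guarantee holds under three conditions on the trained ensemble: it must be right where the model is right, keep disagreeing on flagged points, and be correct or diverse on the remaining mistakes. Two of these conditions involve the unknown test labels, and the analysis does not say when any procedure can meet them. Standard learning theory offers two routes to an unconditional guarantee. One can learn the labels, which requires finite DS dimension [6, 12]. Or one can learn the binary concept "the model is wrong here", which requires the possible error sets to have finite VC dimension.

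In this paper, we show that neither requirement is necessary, and we identify the one that is. We give an ensemble framework that settles the points on which two independent members agree and repeats on the rest (Section 4). Together with our lower bounds, it determines the minimax error of both tasks, up to the factors stated in the abstract, separately for each class and each model (Section 5). The usual logarithm of generalization bounds is replaced by a squared iterated logarithm. We then analyze a simpler method, one round of self-training on the model's own predictions, with no assumption on the labels (Section 6). The paper is theoretical and reports no experiments.

## 2 Related Work

**Error Detection and Accuracy Estimation.** The closest work is [8]. Proxy Risk [9] and disagreement discrepancy [19] bound the test error through a check model that maximizes disagreement. Jiang et al. [17] relate disagreement to error under a calibration condition. Garg et al. [13] show that, at the population level, identifying the accuracy of an arbitrary classifier requires identifying the test labeling. Our results show that the two problems come apart with finite samples. Goldwasser et al. [15] handle arbitrary test inputs for binary VC classes by abstaining. Gastpar et al. [14] and Talwar [22] prove limits on evaluating a model with data that it may have been trained on. Our Proposition 1 is in their spirit.

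**Multiclass Learning.** Natarajan [18] introduced his dimension as a lower bound for learning. Brukhim et al. [6] proved that learnability is instead characterized by the DS dimension $d_{\rm DS}$ of Daniely and Shalev-Shwartz [12]. Pabbaraju [24] obtained the optimal sample complexity $\Theta((d_{\rm DS}+\ln(1/\delta))/\epsilon)$. The best guarantee available through learning is thus $O(Bd_{\rm DS}/n)$. Our dimension is at most $d_{\rm DS}$, and it can equal 1 when $d_{\rm DS}=\infty$. Cohen et al. [10] showed that the Natarajan dimension governs the $1/\epsilon^2$ term of agnostic learning, but their bound still needs $d_{\rm DS}<\infty$.

**Techniques.** Allowing only two labels at each point gives a partial concept class in the sense of Alon et al. [2]. Uniform convergence fails for such classes, and we prove a one-sided substitute for the $\epsilon$-net theorem [16]. Removing a logarithm by intersecting independent error sets is due to Simon [21] and Aden-Ali et al. [1]. Our blocking sets borrow the idea of containers determined by small fingerprints [4, 20], and the device of removing a maximal violating set, familiar from work on spread families [3]. The lower bound for accuracy uses moment matching, as in support size estimation [23, 25].

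## 3 Problem Statement

Let the input space $\mathcal X$ and the label space $\mathcal Y$ be countable, so that no question of measurability arises. Both may be infinite. We are given a nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ of check models and a pre-trained model $f:\mathcal X\to\mathcal Y$, which need not belong to $\mathcal H$.

Let $D\sim P^n$ and $U\sim Q^m$ be independent samples of labeled examples, counted with multiplicity. We see $D$ and the inputs $U_X$ of $U$. Unlike [8], we take $f$ to be fixed before $D$ is drawn. Proposition 1 shows that this matters.

Let $W_X\subseteq U_X$ be the points that $f$ mis-classifies, let $e_f=|W_X|/m$, and let $\mathrm{acc}(f)=1-e_f$. In *error detection* we output $R_X\subseteq U_X$ and pay $|W_X\triangle R_X|/m$. In *accuracy estimation* we output a number and pay its distance from $\mathrm{acc}(f)$.

Let $\mathcal P_B$ consist of the pairs $(P,Q)$ whose labels are given by some $h^*\in\mathcal H$ and which satisfy $Q\le B\cdot P$ pointwise. The density ratio is unknown. Write $\mathrm{Det}(n,m)$ and $\mathrm{Acc}(n,m)$ for the minimax expected losses of the two tasks over $\mathcal P_B$, allowing randomized methods. The estimate $1-|R_X|/m$ shows that $\mathrm{Acc}\le\mathrm{Det}$.

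## 4 Algorithmic Framework via Iterated Ensembles

**Intuition.** A check model can fail in two ways. It *misses* an error by repeating the wrong label of $f$, and it raises a *false alarm* by contradicting a correct label. Misses turn out to be rare for every check model that fits the labeled data, however inaccurate it is elsewhere. A miss involves just two labels, the true one and that of $f$, so it can be controlled by binary counting.

False alarms are harder, because a check model can contradict $f$ with a different label each time. Suppose we fix a check model $g$ and then discover a set $F$ of its false alarms from fresh labels. We locate a small region on which the predictions of $g$ are hard to reconcile with $f$ being right on $F$. Outside this region, binary counting controls the false alarms too. Inside it, we postpone the decision. The postponed set is exponentially smaller than the original one, so very few rounds are needed.

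**Blocking sets.** Fix a finite pool $E$ of inputs and a rate $\rho\in(0,1)$. A *$\rho$-random* subset contains each point independently with probability $\rho$. Put
$$Z(h):=\{x\in E:h(x)=f(x)\}.$$
Let $g\in\mathcal H$ and $F\subseteq E\setminus Z(g)$. We say that *$g$ permits $F$ on $J$* if some $h\in\mathcal H$ equals $g$ on $J$ and equals $f$ on $F$. For $S\subseteq E\setminus(Z(g)\cup F)$, let $q_g(F,S)$ be the probability that $g$ permits $F$ on a $\rho$-random subset of $S$. Call $S$ *blocking* if
$$q_g(F,S)\le(1-\rho)^{|S|/2}.$$
The empty set is blocking. Fix a blocking set $S_g(F)$ of maximum size, and let $K_g(F):=F\cup S_g(F)$. These definitions do not involve the true labels.

**Our framework.** Each ensemble member gives every point one of three verdicts about $f$: *right*, *wrong* or *undecided*. Ties are broken by fixed rules.

> **Procedure Member$(E)$.**
> 1. Read the labels on a $\rho$-random $I\subseteq E$. Let $V$ be the set of models in $\mathcal H$ that fit them.
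> 2. Choose $g\in V$ minimizing $r(g):=\max\{|K_g(F)|: F\subseteq Z(h)\setminus Z(g),\ h\in V\}$.
> 3. Read the labels on an independent $\rho$-random $I'\subseteq E$. Let $F$ be the set of points of $I'\setminus Z(g)$ at which $f$ is correct.
> 4. Return *right* on $Z(g)$, *undecided* on $K_g(F)$, and *wrong* elsewhere.

> **Framework 1: Error Detection via Iterated Ensembles.** The input is a pool $E_0$ and a number of rounds $T$. Set $\rho=1/(10T)$.
> 1. For $t=1,\dots,T$, run Member$(E_{t-1})$ twice, independently. Where both runs say *right*, or both say *wrong*, make that verdict final. Let $E_t$ be the remaining points.
> 2. Read the labels on a $\rho$-random subset of $E_T$. Among the models that fit them, choose one that agrees with $f$ on the most points of $E_T$. Say *right* on those points and *wrong* on the rest of $E_T$.

We draw the $4T+1$ random subsets from $E_0$ in advance and intersect each with the current pool when it is used. To judge a test input $x$, let $E_0$ consist of $x$ and the inputs of $D$, in random order. Draw the subsets from the points of $D$ only, and put $x$ in $R_X$ if its verdict is *wrong*.

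## 5 Theoretical Analysis

This section states the guarantees and sketches the arguments. Complete proofs are in Appendix B.

**Notations.** The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants. Let $\ell(y):=1+\ln(1+y)$. Let $\log^*y$ be the least $s\ge1$ such that applying $\log_2$ to $y$ a total of $s$ times gives a number at most 1.

**Definition 1 (Anchored Dimension).** Points $x_1,\dots,x_k$ are *shattered at $f$* if there are labels $y_i\ne f(x_i)$ such that $\mathcal H$ realizes every labeling in $\prod_{i=1}^k\{f(x_i),y_i\}$ on them. Let $d(\mathcal H,f)$ be the supremum of such $k$.

The supremum of $d(\mathcal H,f)$ over all $f$ is the Natarajan dimension of $\mathcal H$.

**Provable Guarantees.**

**Theorem 1.** *Fix any $\mathcal H$ and $f$, and let $n,m\ge1$.*

*(a) Let $B\ge1$, and let $d\ge\max\{1,d(\mathcal H,f)\}$ be an integer. Framework 1 with $T=\lceil C_0\log^*(n/d)\rceil$ shows that*
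$$\mathrm{Acc}(n,m)\le\mathrm{Det}(n,m)\le C\,\frac{Bd}{n}\Big(\log^*\frac nd\Big)^2.$$

*(b) Let $B\ge2$, and let $d$ be an integer with $2\le d\le d(\mathcal H,f)$. Then*
$$\mathrm{Det}(n,m)\ge c\min\Big\{1,\frac{Bd}{n}\Big\},$$
*and, if $m\ge n/B$,*
$$\mathrm{Acc}(n,m)\ge c\min\Big\{1,\frac{Bd}{n\ln d}\Big\}.$$

*Hence, for each $B\ge2$, the following are equivalent: $d(\mathcal H,f)<\infty$; $\mathrm{Det}(n,n)\to0$; $\mathrm{Acc}(n,n)\to0$.*

*Proof sketch.* A weighted form of Sauer's lemma bounds the misses of a member, using the true labels as the second label at each point. The same inequality, with the labels of $g$ in that role, bounds the false alarms outside $K_g(F)$. Both bounds hold on every fixed part of the pool. As a result, two independent members share only $O(d/\rho)$ incorrect verdicts. A set $F$ with a large blocking set is unlikely to be compatible with the labels on $I$. This shows that a round reduces $|E|/d$ to $O(\rho^{-2}\ell(|E|/d)^2)$. Summing over the rounds gives $O(dT^2)$ incorrect verdicts.

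For (b), we hide independent labels on a shattered set. For accuracy, we also correlate those labels with the unknown training probabilities, so that the observed labels do not reveal their average. ∎

Some shift is needed for the lower bound on accuracy, since for $B=1$ the accuracy on $D$ is already a good estimate. From $B=2$ on, counting the errors is almost as hard as locating them.

**Detection versus Learning.** Brukhim et al. [6, Theorem 2] construct a class on countable spaces with Natarajan dimension 1 and infinite DS dimension. A class of infinite DS dimension is not PAC learnable [12]. Theorem 1(a) therefore gives the following.

**Corollary 1.** *There is a class that is not PAC learnable, even without shift, for which every model $f$ satisfies $\mathrm{Acc}(n,m)\le\mathrm{Det}(n,m)\le CB(\log^*n)^2/n$.*

**The Role of Held-Out Labels.** Recall that $k$ points are *DS-shattered* if the restriction of $\mathcal H$ to them contains a *pseudo-cube*. This is a finite nonempty set of labelings in which every member has, for every coordinate, another member that differs from it exactly there. The DS dimension is the supremum of such $k$.

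**Proposition 1.** *Suppose that $\mathcal H$ DS-shatters $k\ge2n$ points. For every method for either task, there are a realizable $P=Q$ and a randomized training procedure $D\mapsto f\in\mathcal H$, not disclosed to the method, such that $f$ fits $D$ and the method's expected loss is at least $1/8$.*

Conversely, a method that learns the labels can check any $f$. So if the model may have been trained on $D$ in an unknown way, both tasks are possible exactly when learning is. The separation in Corollary 1 depends on holding the labels out.

## 6 A Single Self-Trained Check Model

Framework 1 is designed for its rate. At the price of a logarithm, one weighted risk minimization suffices, and realizability can be dropped.

Let $\mathrm{err}_D(h)$ be the error rate of $h$ on $D$. Let $\mathrm{dis}(h)$ be the fraction of $U_X$ on which $h\ne f$. We pseudo-label every test input by $f$ and train
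$$\hat h\in\arg\min_{h\in\mathcal H}\ \mathrm{err}_D(h)+\frac1{4B}\,\mathrm{dis}(h),\qquad R_X:=\{x\in U_X:\hat h(x)\ne f(x)\}.\tag{1}$$

For the analysis, let $\mathrm{miss}(h)$ be the fraction of $(x,y)\in U$ with $h(x)=f(x)\ne y$. Let $\nu(h)$ be the fraction with $h(x)\ne f(x)=y$. The part of the model's test error that the training distribution fails to cover is
$$\kappa:=\sum_{(x,y):\,y\ne f(x)}\big(Q(x,y)-B\,P(x,y)\big)_+.$$

**Theorem 2.** *Let $P$ and $Q$ be arbitrary distributions on $\mathcal X\times\mathcal Y$. Let $B\ge1$ and $\delta\in(0,1)$, and let $d\ge\max\{1,d(\mathcal H,f)\}$ be an integer. Put*
$$t:=\min\Big\{\frac n{2B},m\Big\},\qquad \eta:=2\kappa+\frac{3\big(d\,\ell(t/d)+\ln(4/\delta)\big)}{t}.$$
*With probability at least $1-\delta$,*
$$\mathrm{miss}(h)\le2B\,\mathrm{err}_D(h)+\eta\quad\text{for all }h\in\mathcal H,\tag{2}$$
*and the output of (1) satisfies*
$$\Big|\mathrm{acc}(f)-\frac{|U_X\setminus R_X|}{m}\Big|\le\frac{|W_X\triangle R_X|}{m}\le\min_{h\in\mathcal H}\big\{\nu(h)+4B\,\mathrm{err}_D(h)\big\}+2\eta.\tag{3}$$

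*Proof sketch.* A model that fits $D$ and misses many errors is compatible with every subset of those misses. Sauer's lemma limits the expected weighted number of such subsets, which gives (2). The disagreement equals $e_f+\nu(h)-\mathrm{miss}(h)$. Once misses are controlled, minimizing disagreement controls the false alarms. ∎

Inequality (2) derives from the data what the "correct or diverse" condition of [8] is meant to secure: the check model does not repeat the mistakes of $f$. Their condition on correctly classified points appears as $\nu(h)$. It now needs to hold only for some model in the class that fits $D$ well, and not for the output of training.

## 7 Discussions

Theorem 1 leaves a factor $(\log^*(n/d))^2$ for detection, and we do not know whether it can be removed. It leaves a further factor $\ln d$ for accuracy.

The results are statistical. Framework 1 is not efficient, and (1) needs an exact minimizer. With $K$ labels, the DS dimension is at most $O(\ln K)$ times the Natarajan dimension [5, 12]. For the worst model, a large gap between detection and learning therefore needs a large label space, such as free-form answers. Finally, the bounds say nothing about mistakes that the training distribution does not cover. These are counted in full by $\kappa$.

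## References

[1] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? COLT 2024.

[2] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.

[3] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. Annals of Mathematics, 2021.

[4] J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. Journal of the AMS, 2015.

[5] S. Ben-David, N. Cesa-Bianchi, D. Haussler, P. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. JCSS, 1995.

[6] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS 2022. arXiv:2203.01550.

[7] N. Sauer. On the density of families of sets. JCTA, 1972.

[8] J. Chen, F. Liu, B. Avci, X. Wu, Y. Liang, S. Jha. Detecting errors and estimating accuracy on unlabeled data with self-training ensembles. NeurIPS 2021. arXiv:2106.15728.

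[9] C.-Y. Chuang, A. Torralba, S. Jegelka. Estimating generalization under distribution shifts via domain-invariant representations. ICML 2020.

[10] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659.

[11] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. JMLR, 2015.

[12] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT 2014.

[13] S. Garg, S. Balakrishnan, Z. Lipton, B. Neyshabur, H. Sedghi. Leveraging unlabeled data to predict out-of-distribution performance. ICLR 2022.

[14] M. Gastpar, I. Nachum, J. Shafer, T. Weinberger. Fantastic generalization measures are nowhere to be found. ICLR 2024.

[15] S. Goldwasser, A. T. Kalai, Y. T. Kalai, O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. NeurIPS 2020.

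[16] D. Haussler, E. Welzl. $\epsilon$-nets and simplex range queries. Discrete & Computational Geometry, 1987.

[17] Y. Jiang, V. Nagarajan, C. Baek, J. Z. Kolter. Assessing generalization of SGD via disagreement. ICLR 2022.

[18] B. K. Natarajan. On learning sets and functions. Machine Learning, 1989.

[19] E. Rosenfeld, S. Garg. (Almost) provable error bounds under distribution shift via disagreement discrepancy. NeurIPS 2023.

[20] D. Saxton, A. Thomason. Hypergraph containers. Inventiones Mathematicae, 2015.

[21] H. U. Simon. An almost optimal PAC algorithm. COLT 2015.

[22] K. Talwar. Toward a theory of evaluability. arXiv:2611.10996.

[23] G. Valiant, P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC 2011.

[24] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

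[25] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics, 2019.

# Supplementary Material

Section A compares our methods with simpler ones. Section B contains the proofs.

## A Further Discussions

### A.1 Comparisons with Maximum Disagreement and Binary Detectors

The following class is from [11]. For each finite $A\subseteq\mathbb N$, let $h_A$ output the label $A$ on the points of $A$ and the label $*$ elsewhere. Let $f\equiv *$. Then $d(\mathcal H,f)=1$, because one label other than $*$ determines the model.

The possible error sets of $f$ are all the finite sets, so they have infinite VC dimension. Training a binary detector on the bits "$f$ is right" and "$f$ is wrong" therefore fails. The identity of the true label carries information that is needed.

Now let $h^*=f$, and let $P=Q$ be uniform on a set much larger than $n$. Take $A$ to be the test inputs that do not occur in $D$. Then $h_A$ fits $D$ and contradicts $f$ on nearly all test inputs, although $f$ is perfect. Thus maximizing disagreement among the models that fit $D$ also fails.

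### A.2 Why One Check Model Loses a Logarithm

Let $P=Q$ be uniform on $k\gg d$ points, with $f\equiv0$ and $h^*\equiv1$. Let $\mathcal H$ consist of the binary functions with at most $d$ zeros. For $n\approx\frac k2\ln(k/d)$, about $\sqrt{kd}$ points are absent from $D$. For large $m$, rule (1) then agrees with $f$ on a fraction of the test set of about $d/k$, which has order $(d/n)\ln(n/d)$. This is the usual coupon collector example. Theorem 1(a) shows that the iterated ensemble avoids this loss for every class.

## B Complete Proofs for Sections 5 and 6

In B.1–B.3, $d\ge\max\{1,d(\mathcal H,f)\}$ is an integer. Put
$$\Phi(N):=\sum_{i=0}^d\binom Ni,\qquad\Psi(s):=\sum_{i=0}^d\frac{s^i}{i!}.$$
We have $\Psi(s)\le e^d$ for $s\le d$, and $\Psi(s)\le(es/d)^d$ for $s\ge d$. Hence
$$\ln\Psi(s)\le d\,\ell(s/d).\tag{4}$$

### B.1 A Counting Lemma

Let $A$ be a finite family of examples $(x,y)$, each with $y\ne f(x)$. The labels $y$ need not be true labels. Call a pair $(J,F)$ of disjoint subfamilies *feasible* if some $h\in\mathcal H$ outputs the given label on each example of $J$ and agrees with $f$ on each example of $F$.

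**Lemma 1.** *At most $\Phi(|A|)$ sets $F\subseteq A$ make $(A\setminus F,F)$ feasible. Moreover, for $\rho\in(0,1)$ and $\theta=\rho/(1-\rho)$,*
$$(1-\rho)^{|A|}\sum_{(J,F)\ \mathrm{feasible}}\theta^{|J|+|F|}\le\Psi(\rho|A|).\tag{5}$$

*Proof.* If the sets $F$ in the first statement shatter a subfamily of $A$, then its inputs are shattered at $f$. So these sets have VC dimension at most $d$, and Sauer's lemma [7] bounds their number by $\Phi(|A|)$.

For (5), group the pairs by $S=J\cup F$. The weight $(1-\rho)^{|A|}\theta^{|S|}$ is the probability that a $\rho$-random subset of $A$ equals $S$. Applying the first statement to each $S$ bounds the left side by
$$\mathbb E\,\Phi(|S|)=\sum_{i=0}^d\binom{|A|}{i}\rho^i\le\Psi(\rho|A|).\qquad∎$$

The left side of (5) can be read as an expectation over a $\rho$-random $J$ of a sum over $F$, or the other way around. We use both readings.

### B.2 Provable Guarantees of the Framework

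We analyze one member, then one round, and then prove Theorem 1(a). Throughout, the pool is labeled by $h^*\in\mathcal H$, so $f$ is correct exactly on $Z(h^*)$.

**Lemma 2.** *In Member$(E)$, let $M$ be the set of points that receive an incorrect verdict "right" or "wrong". Let $K$ be the undecided set. For every fixed $G\subseteq E$,*
$$\mathbb E|M\cap G|\le\frac{3d}{\rho}\,\ell\Big(\frac{\rho|G|}{d}\Big),\qquad\mathbb E|K|\le\frac{5d}{\rho^2}\,\ell\Big(\frac{|E|}{d}\Big)^2.$$

*Proof.* **Misses.** Let $A=G\setminus Z(h^*)$, labeled by $h^*$. Let $\mu_G=\max_{h\in V}|Z(h)\cap A|$, and take a maximizer $h$. It is correct on $I$, so $Z(h)\cap A$ is disjoint from $I$. For every $F\subseteq Z(h)\cap A$, it witnesses that $(I\cap A,F)$ is feasible. Hence
$$\sum_{F:\ (I\cap A,F)\text{ feasible}}\theta^{|F|}\ge(1+\theta)^{\mu_G}\ge e^{\rho\mu_G}.$$
Since $I\cap A$ is $\rho$-random in $A$, (5) gives $\mathbb Ee^{\rho\mu_G}\le\Psi(\rho|G|)$. By Jensen's inequality and (4),
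$$\mathbb E\mu_G\le\frac d\rho\,\ell\Big(\frac{\rho|G|}{d}\Big).\tag{6}$$
As $g\in V$, this bounds the expected number of incorrect verdicts "right" in $G$.

**False alarms.** Condition on $I$, which fixes $g$. Now let $A=(G\cap Z(h^*))\setminus Z(g)$, labeled by $g$. Let $F$ be the set in step 3. The incorrect verdicts "wrong" in $G$ form the set $A'=A\setminus K_g(F)$. We claim that
$$q_g(F,A')\ge(1-\rho)^{|A'|/2}.\tag{7}$$

If $A'$ is empty, both sides equal 1, because $h^*$ agrees with $f$ on $F$. Otherwise, write $S=S_g(F)$. If $g$ permits $F$ on a set, it permits $F$ on every subset of that set. Since $S$ and $A'$ are disjoint, independence gives
$$q_g(F,S\cup A')\le q_g(F,S)\,q_g(F,A').$$
If $A'$ were blocking, $S\cup A'$ would be a larger blocking set than $S$. This proves (7).

Whenever $g$ permits $F$ on $J\subseteq A'$, the pair $(J,F\cap A)$ is feasible. Therefore
$$\sum_{J:\ (J,F\cap A)\text{ feasible}}\theta^{|J|}\ \ge\ (1-\rho)^{-|A'|}\,q_g(F,A')\ \ge\ e^{\rho|A'|/2}.$$
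The set $F\cap A=I'\cap A$ is $\rho$-random in $A$. So (5) gives $\mathbb Ee^{\rho|A'|/2}\le\Psi(\rho|G|)$, and thus $\mathbb E|A'|\le(2d/\rho)\,\ell(\rho|G|/d)$. Adding (6) proves the first bound.

**Undecided points.** Since $h^*\in V$ and $F\subseteq Z(h^*)\setminus Z(g)$, we have $|K|\le r(g)\le r(h^*)$. Write $L=\ell(|E|/d)$ and
$$\mathcal F=\{F':F'\subseteq Z(h)\setminus Z(h^*)\text{ for some }h\in V\}.$$
Every member of $\mathcal F$ has size at most $\mu_E$, and $\mathbb E\mu_E\le dL/\rho$ by (6).

Fix $F'\subseteq E\setminus Z(h^*)$. The set $S(F'):=S_{h^*}(F')$ does not depend on $I$. If $F'\in\mathcal F$, then $h^*$ permits $F'$ on $I\cap S(F')$. Since $S(F')$ is blocking,
$$\Pr[F'\in\mathcal F]\le e^{-\rho|S(F')|/2}.$$
Using $|E|e^{-L}\le d$, we obtain
$$\mathbb E\sum_{F'\in\mathcal F}e^{\rho|S(F')|/2-L|F'|}\le(1+e^{-L})^{|E|}\le e^d.$$
By Jensen's inequality, the largest exponent in this sum has expectation at most $d$. Hence
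$$\mathbb E\,r(h^*)\le\mathbb E\mu_E+\frac2\rho\big(d+L\,\mathbb E\mu_E\big)\le\frac{5dL^2}{\rho^2}.\qquad∎$$

**Lemma 3.** *A round of Framework 1 on a fixed pool $E$ makes at most $Cd/\rho$ incorrect final verdicts in expectation. The remaining pool $E'$ satisfies $\mathbb E|E'|\le16\,d\rho^{-2}\,\ell(|E|/d)^2$.*

*Proof.* Let $(M_1,K_1)$ and $(M_2,K_2)$ be the sets of Lemma 2 for the two runs. Then $E'\subseteq M_1\cup M_2\cup K_1\cup K_2$, which gives the second statement.

The incorrect final verdicts are those on $M_1\cap M_2$. List the probabilities $\Pr[x\in M_1]$, for $x\in E$, as $p_1\ge p_2\ge\cdots$. The runs are independent and identically distributed, so $\mathbb E|M_1\cap M_2|=\sum_kp_k^2$. Apply Lemma 2 to the set $G$ of the first $k$ points. This gives
$$p_k\le\varphi(\rho k/d),\qquad\varphi(y):=\min\{1,3\ell(y)/y\}.$$
The function $\varphi$ is nonincreasing and square integrable. Therefore
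$$\sum_kp_k^2\le\frac d\rho\int_0^\infty\varphi(y)^2\,dy=\frac{Cd}{\rho}.\qquad∎$$

**Proof of Theorem 1(a).** First fix a pool $E_0$ of $n+1$ points, and let all $4T+1$ subsets be $\rho$-random in the whole pool. Each round uses subsets that are independent of its current pool, so Lemma 3 applies to it.

Put $y_t=\mathbb E|E_t|/d$ and $a=16/\rho^2=1600T^2$. The function $\ell^2$ is increasing and concave on $[0,\infty)$. So Lemma 3 and Jensen's inequality give
$$y_t\le a\,\ell(y_{t-1})^2\le\max\{a^2,\psi(y_{t-1})\},\qquad\psi:=\ell^4.$$
We have $a^2>2^{20}$, and $\psi(y)\le y/2$ for $y\ge2^{20}$. By induction, $y_t\le\max\{a^2,\psi^{(t)}(y_0)\}$, where $\psi^{(t)}$ is the $t$-th iterate.

For $y$ above an absolute constant, $\psi(\psi(y))\le\log_2y$. Hence the iterates of $y_0=(n+1)/d$ fall below $2^{20}$ within $C_0\log^*(n/d)$ steps and stay there. Thus $y_T\le a^2$.

The model chosen in the last step agrees with $f$ on $E_T$ at least as often as $h^*$ does. So it has no more false alarms than misses. By (6) and the concavity of $\ell$, it makes at most $(2d/\rho)\,\ell(a^2)$ incorrect verdicts in expectation. The expected total over the whole framework is at most
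$$T\cdot\frac{Cd}{\rho}+\frac{2d}{\rho}\,\ell(a^2)\le C'dT^2.\tag{8}$$

Now let the test input $x$ be drawn from $P$. The randomly ordered pool is then an i.i.d. sample, and the position $j$ of $x$ is uniform and independent of it. Drawing the subsets from $D$ only is the same as conditioning on the event that none contains $j$. This event has probability at least $1-(4T+1)\rho\ge1/2$. By (8), the verdict on $x$ is incorrect with probability at most $2C'dT^2/(n+1)$.

Drawing $x$ from $Q\le BP$ multiplies this probability by at most $B$. Averaging over the $m$ test inputs completes the proof. ∎

### B.3 Guarantees for the Single Check Model

**Proof of Theorem 2.** Let $\Omega=\{(x,y):y\ne f(x)\}$. Define a measure $\omega$ by $\omega=\min\{Q,BP\}$ on $\Omega$ and $\omega=0$ elsewhere, and let $q\le1$ be its mass. Put $w=\omega/(BP)$ and $u=\omega/Q$, with $0/0=0$. Both take values in $[0,1]$. Put $\alpha=Bt/n\le1/2$ and $\lambda=t/m\le1$.

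Write $D=(z_i)_{i\le n}$ and $U=(z'_j)_{j\le m}$. Form $I\subseteq[n]$ by keeping each $i$ independently with probability $\alpha w(z_i)$. Define
$$X:=\sum_{F\subseteq[m]}\mathbf 1\big[(D_I,U_F)\text{ is feasible}\big]\prod_{j\in F}\lambda u(z'_j).$$
Only examples in $\Omega$ occur in terms of nonzero weight.

**A lower bound on $X$.** Fix $D$, $U$ and $h$. Let $M(h)\subseteq[m]$ index the misses of $h$. With probability at least $(1-\alpha)^{n\,\mathrm{err}_D(h)}$, the model $h$ fits $D_I$. In that case $(D_I,U_F)$ is feasible for every $F\subseteq M(h)$. We have $1-\alpha\ge4^{-\alpha}$, and $1+v\ge2^v$ for $v\in[0,1]$. Therefore
$$\mathbb E[X\mid D,U]\ge\sup_{h\in\mathcal H}2^{t\Gamma(h)},\qquad\Gamma(h):=\frac1m\sum_{j\in M(h)}u(z'_j)-2B\,\mathrm{err}_D(h).\tag{9}$$

**An upper bound on $\mathbb EX$.** We show that $\mathbb EX\le4\Psi(t)$. If $q=0$ then $X=1$, so assume $q>0$ and put $s=tq$.

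The size $|I|$ is binomial with parameters $n$ and $s/n\le1/2$. Given $|I|$, the kept examples are i.i.d. from $\omega/q$. Also, weighting $Q$ by $\lambda u$ gives $s/m$ times the distribution $\omega/q$. Let $a_{i,k}$ be the probability that $i$ draws and $k$ further draws from $\omega/q$ form a feasible pair. Then
$$\mathbb EX=\sum_{i,k}\Pr[|I|=i]\binom mk\Big(\frac sm\Big)^ka_{i,k}.$$

Let $\pi_v$ be the Poisson mass function with mean $v$. Stirling's formula gives $\pi_v(j)\le v^{-1/2}$ for all $j$, and $\pi_n(n)\ge1/(e\sqrt n)$. Since $n-s\ge n/2$,
$$\Pr[|I|=i]=\pi_s(i)\,\frac{\pi_{n-s}(n-i)}{\pi_n(n)}\le4\,\pi_s(i).$$
Lemma 1, applied to $N$ i.i.d. draws, gives $\sum_k\binom Nka_{N-k,k}\le\Phi(N)$. Using $\binom mk(s/m)^k\le s^k/k!$ and grouping by $N=i+k$, we obtain
$$\mathbb EX\le4\sum_N\pi_s(N)\sum_k\binom Nka_{N-k,k}\le4\sum_N\pi_s(N)\Phi(N)=4\Psi(s)\le4\Psi(t).$$

**Proof of (2).** By (9) and Markov's inequality, with probability at least $1-\delta/2$,
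$$\sup_h\Gamma(h)\le\frac1t\log_2\frac{8\Psi(t)}{\delta}.$$
The variables $\xi_j=\mathbf 1[z'_j\in\Omega]\,(1-u(z'_j))$ are independent, lie in $[0,1]$, and have mean $\kappa$. So $\mathbb E\,2^{\sum_j\xi_j}\le(1+\kappa)^m\le2^{2\kappa m}$. With probability at least $1-\delta/2$, therefore,
$$\frac1m\sum_j\xi_j\le2\kappa+\frac1m\log_2\frac2\delta.$$
For every $h$, we have $\mathrm{miss}(h)\le2B\,\mathrm{err}_D(h)+\Gamma(h)+\frac1m\sum_j\xi_j$. Now (4) and $t\le m$ give (2).

**Proof of (3).** For every $h$, we have $\mathrm{dis}(h)=e_f+\nu(h)-\mathrm{miss}(h)$. On the event (2), the optimality of $\hat h$ gives, for every $h\in\mathcal H$,
$$\begin{aligned}\frac{|W_X\triangle R_X|}{m}=\nu(\hat h)+\mathrm{miss}(\hat h)&=\mathrm{dis}(\hat h)-e_f+2\,\mathrm{miss}(\hat h)\\&\le\mathrm{dis}(\hat h)+4B\,\mathrm{err}_D(\hat h)-e_f+2\eta\\&\le\mathrm{dis}(h)+4B\,\mathrm{err}_D(h)-e_f+2\eta\\&\le\nu(h)+4B\,\mathrm{err}_D(h)+2\eta.\end{aligned}$$
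The first inequality in (3) holds because $\big||W_X|-|R_X|\big|\le|W_X\triangle R_X|$. ∎

### B.4 Lower Bounds

The lower bound for accuracy uses the following signed measure.

**Lemma 4.** *For every integer $L\ge1$, there is a finitely supported signed measure $\sigma$ on $[1,4L^2]$ such that*
$$\int d\sigma=1,\qquad\int v^r\,d\sigma=0\quad(1\le r\le L),\qquad\int v\,d|\sigma|\le C_1.$$

*Proof.* The Lagrange weights for extrapolating to 0 from the nodes $4j^2$, $1\le j\le L$, are $\beta_j=\prod_{i\ne j}i^2/(i^2-j^2)$. They satisfy
$$|\beta_j|=\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}\le2.$$
Let $p$ be a polynomial of degree at most $L+1$, and let $\bar p$ be the affine function that agrees with $p$ at 1 and 2. The polynomial $(p(v)-\bar p(v))/((v-1)(v-2))$ has degree at most $L-1$. Extrapolating it to 0 gives
$$p(0)=\bar p(0)+2\sum_{j=1}^L\beta_j\,\frac{p(4j^2)-\bar p(4j^2)}{(4j^2-1)(4j^2-2)}.$$
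The right side is a fixed linear combination of the values of $p$ at $1$, $2$ and the points $4j^2$. It defines $\sigma$. The weight at $4j^2$ is $O(j^{-4})$, and the weights at 1 and 2 are $O(1+\sum_jj^{-2})$. This gives the bound on $\int v\,d|\sigma|$. Taking $p(v)=v^r$ gives the other statements. ∎

**Proof of Theorem 1(b).** Let $k=d-1$. Let $x_0,\dots,x_k$ be shattered at $f$, with second labels $y_i$. Label $x_0$ by $f(x_0)$. For $i\ge1$, label $x_i$ by $y_i$ if a bit $b_i$ equals 1, and by $f(x_i)$ otherwise. Every choice of bits is realizable.

**Detection.** Let the bits be uniform and independent, and let $a=\min\{1,Bk/(2n)\}$. For $i\ge1$, put $Q(x_i)=a/k$ and $P(x_i)=a/(Bk)$. Put the remaining mass of each on $x_0$. Then $Q\le BP$.

Each $x_i$ with $i\ge1$ is absent from $D$ with probability at least $1/2$. In that case, any verdict on it is incorrect with probability $1/2$. So $\mathrm{Det}(n,m)\ge a/4$.

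**Accuracy, with one hidden bit.** Use the same construction on $x_0$ and $x_1$ only. If $x_1$ is absent from $D$, the two values of $b_1$ are indistinguishable. Their accuracies differ by the frequency of $x_1$ in $U_X$. Hence
$$\mathrm{Acc}(n,m)\ge\tfrac14\min\{1,B/(2n)\}.\tag{10}$$

**Accuracy, in general.** Now put
$$L=\lceil\log_2(100k)\rceil,\qquad a=\min\Big\{\frac1{100C_1},\frac{Bk}{700\,nL}\Big\}.$$
It suffices to prove $\mathrm{Acc}(n,m)\ge ca$. Let $C_2=3200C_1^2$. If $k<C_2$ or $am<C_2$, then $a\le C_2B/n$, using $m\ge n/B$ in the second case. The claim then follows from (10). So assume $k\ge C_2$ and $am\ge C_2$.

Take $\sigma$ from Lemma 4. Its total variation satisfies $1\le\|\sigma\|\le C_1$. Draw $v_1,\dots,v_k$ independently from $|\sigma|/\|\sigma\|$. Under the prior $+$, set $b_i=1$ exactly when $\sigma(\{v_i\})>0$. Under the prior $-$, reverse all bits. The probabilities $p_\pm$ of $b_i=1$ satisfy
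$$p_+-p_-=1/\|\sigma\|\ge1/C_1.$$

For $i\ge1$, set $Q(x_i)=a/k$ and $\tilde P(x_i)=2av_i/(Bk)$. Set $Q(x_0)=1-a$ and $\tilde P(x_0)=1$. Let $P$ be the normalization of $\tilde P$. The mass of $\tilde P$ outside $x_0$ has mean at most $aC_1\le0.01$. So with probability at least $0.99$, its total mass is at most 2. In that case $Q\le BP$, because $B\ge2$.

Give an observer $U_X$ and a labeled Poisson sample with intensity $8n\tilde P$. With probability at least $0.99$, this sample has at least $n$ points. In that case $n$ of them, chosen at random, form a sample $D\sim P^n$.

We compare the observations under the two priors. The counts and observed labels are independent across the $x_i$ and independent of $U_X$. The laws of $U_X$ and of the count at $x_0$ are the same under both priors. For $i\ge1$, the count at $x_i$ is Poisson with mean $sv_i$, where $s=16na/(Bk)$. This mean is at most $\Lambda:=4L^2s\le L/(4e)$.

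A zero count has the same probability under both priors and reveals no label. So the total variation distance at $x_i$ is
$$\frac1{\|\sigma\|}\sum_{N\ge1}\Big|\int e^{-sv}\frac{(sv)^N}{N!}\,d\sigma(v)\Big|\le\sum_{r>L}\frac{(2\Lambda)^r}{r!}\le\sum_{r>L}2^{-r}=2^{-L}.$$
For the first inequality, expand $e^{-sv}$ and use the vanishing of the moments of orders $1,\dots,L$. For the second, use $r!\ge(r/e)^r$. The complete observations are thus within distance $k2^{-L}\le0.01$. If the prior is chosen by a fair coin, every test of it errs with probability at least $0.49$.

Under the prior $\pm$, the test error $e_f$ has mean $ap_\pm$ and variance at most $a/m+a^2/k$. By Chebyshev's inequality,
$$\Pr\Big[|e_f-ap_\pm|\ge\frac a{4C_1}\Big]\le16C_1^2\Big(\frac1{am}+\frac1k\Big)\le0.01.$$

Given an accuracy estimator, consider the test that picks the prior whose mean error is closer to the estimated error. Exclude the three events of probability at most $0.01$ above. The test can then err only if the estimator is off by at least $a/(4C_1)$. So with probability at least $0.4$, the pair $(P,Q)$ lies in $\mathcal P_B$ and the estimator is off by that much. Hence $\mathrm{Acc}(n,m)\ge a/(10C_1)$.

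Finally, if $d(\mathcal H,f)=\infty$, we may take $d$ arbitrarily large, and both lower bounds become constants. Together with part (a), this proves the equivalence. ∎

**Proof of Proposition 1.** Let $P=Q$ have the uniform marginal on the $k$ shattered points. Fix one model of $\mathcal H$ for each member of the pseudo-cube, and draw $h^*$ uniformly from these models. Given $D$, draw $h'$ uniformly from those that fit $D$. Then $h^*$ and $h'$ are conditionally i.i.d. given $D$.

A test input $x$ is absent from $D$ with probability at least $1-n/k\ge1/2$. In that case, condition on $D$, on $x$, on $h'$, and on the values of $h^*$ at the other $k-1$ points. The label $h^*(x)$ is then uniform over at least two values. Hence $\Pr[h'(x)\ne h^*(x)]\ge1/4$.

Consider the two scenarios $f=h^*$ and $f=h'$. In the first, the training procedure ignores $D$ and outputs a model that happens to be correct. The method's input $(D,U_X,f)$ has the same law in both.

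Let $\hat e$ be the method's estimate of the error, which for detection means $|R_X|/m$. The expected loss is $\mathbb E|\hat e|$ in the first scenario and at least $1/4-\mathbb E|\hat e|$ in the second. One of these is at least $1/8$. Averaging over $h^*$ yields a fixed target with the same bound. ∎
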